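\documentclass{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{times,amsmath,amsthm,amssymb}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\DeclareMathOperator{\spn}{sp}

\title{One Bellman Step Suffices: An Elementary Proof of the Reward-Degradation Bound under Sensor Failures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A policy that loses sensor readings also loses reward, and persistent outages make these losses dependent over time. Vogt-Lowell et al.\ (2026) bound the discounted loss with high probability by invoking a Bernstein inequality for Markov chains. We prove their theorem without using any concentration theorem. After the loss is shifted by a suitable constant, the Bellman equation and $1+x\le e^x$ control its exponential moment one step at a time, and Markov's inequality finishes the proof. The resulting tail bound holds from every initial distribution and lowers the constant under the square root from $2$ to $4/3$. The argument also closes a gap, since the Bernstein inequality is false in the form quoted in the original proof.
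\end{abstract}

\section{Introduction}
A reinforcement learning (RL) agent acts on what its sensors report, and a sensor that fails may stay down for many steps. Theorem~5.6 of \citet{vogt2026} quantifies the cost. It bounds the mean discounted loss by the sensors' down-time, and the deviation from that mean by the mixing time $\tau$ of the joint process of states and failures.

The difficult part is to obtain a leading deviation term proportional to $\sqrt\tau$ with a small explicit constant. The original proof delegates this to a Markov-chain Bernstein inequality attributed to \citet{paulin2015}. We replace that input by a direct calculation, and contribute the following.
\begin{itemize}
\item \textit{An Elementary Proof.} The dependence between time steps is handled by one line, inequality~\eqref{eq:step}. The proof uses no spectral theory, coupling of trajectories, splitting into subchains or martingale inequality. It does not even need Hoeffding's lemma.
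\item \textit{The Full Statement.} Under the same assumptions we obtain the same bound, and in fact a smaller one.
\item \textit{A Repair.} A two-state example shows that the concentration lemma in the original proof fails as stated. The theorem itself is correct.
\end{itemize}
The complete proof is in Appendix~\ref{app:proof}.

\section{Related Work}
\textbf{Spectral Methods.} The Bernstein inequalities of \citet{paulin2015} build on the operator perturbation method of \citet{lezaud1998}. \citet{huang2024} give a simpler proof of a Bernstein-type bound for unweighted sums, assuming an iterated Poincar\'e inequality and an initial law with a density. \citet{kachaiev2026} gives a short proof of the Hoeffding inequality of \citet{fan2021}, using an operator factorization, a resolvent estimate and Hoeffding's lemma. That inequality concerns stationary chains with a one-step $L^2$ gap, which a finite mixing time does not guarantee \citep{chung2012}.

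\textbf{Martingale and Coupling Methods.} The closest earlier arguments are those of \citet{glynn2002} and, for discounted rewards, \citet{sayedana2024}. They use the Poisson or Bellman equation to write the sum as a martingale and then bound its increments. Here that gives a deviation proportional to $\tau$ instead of $\sqrt\tau$. Paulin's bounded-differences inequality recovers $\sqrt\tau$ by coupling blocks, but blocks of length $\tau$ give the constant $49/18$ where the theorem requires $2$. One can reach the required constant, and even remove the linear term, by combining known tools: split time into residue classes modulo $\tau$ as in \citet{chung2012}, apply the inequality for contracting chains to each class \citep{marton1996,paulin2015}, and recombine by H\"older's inequality. Written out, that route needs a martingale decomposition, Hoeffding's lemma, the splitting and the recombination. Our proof needs none of the four.

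\textbf{Test Functions and Span Bounds.} Our ingredients have classical origins. Bounding an exponential moment with a positive test function goes back to \citet{donsker1975}. Our choice $1+\theta U$, with $U$ a value function, is a first-order perturbed test function in the sense of \citet{kushner1984}. The bound on the span of a value function by the mixing time is a standard use of the contraction coefficient of \citet{dobrushin1956}. It is also known that the variance of a discounted return can be bounded linearly in that span \citep{zurek2024}. What we add is the shift in Lemma~\ref{lem:shift} and its use in \eqref{eq:step}, which we have not seen elsewhere.

\section{Sensor Failure Model}
We use the model of \citet{vogt2026}. There are $d\ge1$ sensors, divided into groups. Every sensor and every group has its own two-state Markov chain, and these chains are independent. The mask $M_t\in\{0,1\}^d$ has $M_{t,i}=1$ when sensor $i$ and its group are both working at time $t$. The stationary probability of this event, $\pi_{x,i}$, is the product of the two stationary up-rates. The model enters the proof only through Assumptions~\ref{as:mix} and~\ref{as:ind}.

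\section{Theory}
Consider a Markov decision process with state space $\mathcal S$, action space $(\mathcal A,\|\cdot\|)$ and discount $0<\gamma<1$. In state $s$ the sensors read $h(s)\in\mathbb R^d$, and under a mask $m$ the agent sees $h_m(s):=m\odot h(s)$. Fix a policy $\pi(\cdot\mid o)$, and let $Q^\pi$ be its action-value function under full observation. We write $W_1$ for the $1$-Wasserstein distance and $\|\nu-\nu'\|_{\mathrm{TV}}:=\sup_A|\nu(A)-\nu'(A)|$. As usual, all maps are measurable and the expectations defining the loss exist.

The hypotheses are Assumptions 5.1--5.5 of \citet{vogt2026}.

\begin{assumption}[Bounded readings]\label{as:bdd}
$|h_i(s)|\le B_i<\infty$ for every state $s$ and sensor $i$.
\end{assumption}

\begin{assumption}[Lipschitz policy]\label{as:pol}
$W_1(\pi(\cdot\mid o),\pi(\cdot\mid o'))\le L_\pi\|o-o'\|_1$ for all $o,o'\in\mathbb R^d$.
\end{assumption}

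\begin{assumption}[Lipschitz action values]\label{as:Q}
$|Q^\pi(s,a)-Q^\pi(s,a')|\le L_Q\|a-a'\|$ for all $s,a,a'$.
\end{assumption}

\begin{assumption}[Mixing]\label{as:mix}
The pairs $\Xi_t=(S_t,M_t)$ form an irreducible, aperiodic, geometrically ergodic Markov chain. Its kernel is $K$, its stationary law is $\pi_\Xi$, and
\[
\tau:=\inf\Big\{t\ge0:\ \sup_\xi\|K^t(\xi,\cdot)-\pi_\Xi\|_{\mathrm{TV}}\le\tfrac18\Big\}.
\]
\end{assumption}

\begin{assumption}[Exogenous masks]\label{as:ind}
Under $\pi_\Xi$ the state and the mask are independent, the state has law $d_\pi$, and sensor $i$ is up with probability $\pi_{x,i}$.
\end{assumption}

\paragraph{Loss variables.}
Acting on the masked observation at time $t$ costs
\[
\Delta_t:=\E_{a\sim\pi(\cdot\mid h(S_t))}Q^\pi(S_t,a)-\E_{a\sim\pi(\cdot\mid h_{M_t}(S_t))}Q^\pi(S_t,a),
\]
which is a fixed function of $\Xi_t$. Put
\[
X_t:=|\Delta_t|,\qquad S:=\sum_{t\ge0}\gamma^tX_t,\qquad \mu_S:=\E S,\qquad C_{\max}:=L_QL_\pi\sum_{i=1}^dB_i.
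\]

\begin{theorem}[Reward degradation; Theorem 5.6 of \citealp{vogt2026}]\label{thm:main}
Let Assumptions~\ref{as:bdd}--\ref{as:ind} hold and let $\delta\in(0,1)$. For any law of $\Xi_0$, with probability at least $1-\delta$,
\begin{equation}\label{eq:tail}
S\le\mu_S+C_{\max}\min\left\{\sqrt{\frac{2\tau}{1-\gamma^2}\ln\frac2\delta}+\frac43\tau\ln\frac2\delta,\ \frac1{1-\gamma}\right\}.
\end{equation}
For the stationary chain,
\begin{equation}\label{eq:mean}
\mu_S\le\frac{L_QL_\pi}{1-\gamma}\sum_{i=1}^d(1-\pi_{x,i})\,\E_{s\sim d_\pi}|h_i(s)|.
\end{equation}
\end{theorem}

\paragraph{Strength of the bound.}
For finite $\tau$, the proof shows that with probability at least $1-\delta$,
\begin{equation}\label{eq:sharp}
S\le\mu_S+C_{\max}\left(\sqrt{\frac{4\tau}{3(1-\gamma^2)}\ln\frac1\delta}+\frac43\tau\ln\frac1\delta\right).
\end{equation}
Both occurrences of $4\tau/3$ come from one estimate, on the span of the value function of the normalized loss. Mixing is used nowhere else.

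\paragraph{Dependence on the initial law.}
\citet{vogt2026} leave the initial law out of their statement and assume stationarity when they prove \eqref{eq:mean}. We make that convention explicit, because \eqref{eq:mean} can fail without it (Appendix~\ref{app:ex}).

\section{Discussion}
Let $g$ be a per-step loss with value function $U=g+\gamma KU$. The exponential moment of the discounted sum, as a function of the starting point, equals $1+\theta U$ to first order in $\theta$. The proof propagates this linear expression, on which $K$ acts exactly through the Bellman equation. The first-order terms cancel, and the error per step is about $\theta^2gU$. This error contains one factor of $U$, whereas a worst-case bound on a squared martingale increment contains two. That is why $\sqrt\tau$ appears without any blocking.

The constant comes from the freedom to shift the loss, which does not change $S-\mu_S$. The product $gU$ is positive only where its factors have the same sign. We choose the shift so that the bounds for the two signs agree, and this gains a factor $p(1-p)\le1/4$.

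\section{Conclusion}
The reward-degradation bound follows from a span estimate, a shift, and the inequality $1+x\le e^x$. This proof is self-contained, improves the constants, and removes the theorem's dependence on an incorrectly stated lemma.

\appendix
\section{Appendix}

\subsection{Proof of Theorem \ref{thm:main}}\label{app:proof}
We first bound the loss at a single step. This is the estimate used by \citet{vogt2026}, proved here from the definition of $W_1$.

\begin{lemma}[Per-step loss]\label{lem:loss}
$X_t\le L_QL_\pi\sum_{i=1}^d(1-M_{t,i})\,|h_i(S_t)|\le C_{\max}$.
\end{lemma}

\begin{proof}
Fix $\Xi_t=(s,m)$. For any coupling $(a,a')$ of $\pi(\cdot\mid h(s))$ and $\pi(\cdot\mid h_m(s))$, Assumption~\ref{as:Q} gives
\[
X_t=\big|\E[Q^\pi(s,a)-Q^\pi(s,a')]\big|\le L_Q\,\E\|a-a'\|.
\]
The infimum of $\E\|a-a'\|$ over couplings is the $W_1$ distance. By Assumption~\ref{as:pol} it is at most $L_\pi\|h(s)-h_m(s)\|_1=L_\pi\sum_i(1-m_i)|h_i(s)|$. Assumption~\ref{as:bdd} gives the second inequality.
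\end{proof}

The second lemma chooses the shift. Note that $\tau\ge1$, since point masses with different masks cannot both be within $1/8$ of $\pi_\Xi$.

\begin{lemma}[Shifted value function]\label{lem:shift}
Let $\tau<\infty$, $H:=4\tau/3$ and $f:\mathcal S\times\{0,1\}^d\to[0,1]$. There is a constant $p$ such that $g:=f-p$ and $U:=\sum_{t\ge0}\gamma^tK^tg$ satisfy, pointwise,
\[
|U|\le H\qquad\text{and}\qquad gU\le H/4.
\]
\end{lemma}

\begin{proof}
Let $V:=\sum_{t\ge0}\gamma^tK^tf$, so that $0\le V\le(1-\gamma)^{-1}$, and write $\spn V:=\sup V-\inf V$. Any two of the laws $K^\tau(\xi,\cdot)$ are within $1/4$ in total variation, so $\spn(K^\tau V)\le\frac14\spn V$. From $V=\sum_{t<\tau}\gamma^tK^tf+\gamma^\tau K^\tau V$ we get $\spn V\le\tau+\frac14\spn V$, that is, $\spn V\le H$. Take
\[
p:=\frac{H+\inf V}{H+(1-\gamma)^{-1}}\in[0,1],\qquad\text{so that}\qquad \frac p{1-\gamma}=\inf V+(1-p)H.
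\]
Since $U=V-p/(1-\gamma)$, we have
\[
-(1-p)H\le U\le pH\qquad\text{and}\qquad -p\le g\le1-p.
\]
Hence $|U|\le H$ and $gU\le p(1-p)H\le H/4$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\mbox{}

\smallskip
\noindent\textit{Step 0: the mean and the cap.}
For the stationary chain, Lemma~\ref{lem:loss} and Assumption~\ref{as:ind} give $\E X_t\le L_QL_\pi\sum_i(1-\pi_{x,i})\E_{s\sim d_\pi}|h_i(s)|$. Summing with weights $\gamma^t$ proves \eqref{eq:mean}.

From now on the initial law is arbitrary. Lemma~\ref{lem:loss} gives $0\le S\le C_{\max}/(1-\gamma)$. This covers the second entry of the minimum in \eqref{eq:tail}, and settles the cases $C_{\max}=0$ and $\tau=\infty$. Otherwise write $X_t=C_{\max}f(\Xi_t)$ with $0\le f\le1$, and take $H,g,U$ from Lemma~\ref{lem:shift}. Then $G:=\sum_{t\ge0}\gamma^tg(\Xi_t)$ satisfies
\[
S-\mu_S=C_{\max}(G-\E G),\qquad \E G=\E U(\Xi_0).
\]

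\smallskip
\noindent\textit{Step 1: one Bellman step.}
Fix $y>0$ and put $\lambda:=1/(H+y)$. For $0\le\theta\le\lambda$, the function $w:=1+\theta U$ satisfies $w\ge1-\lambda H=\lambda y>0$. Using in turn $\gamma KU=U-g$, $1+x\le e^x$ and $gU\le H/4$,
\begin{equation}\label{eq:step}
e^{\theta g}\,(1+\theta\gamma KU)
=w\,e^{\theta g}\Big(1-\frac{\theta g}{w}\Big)
\le w\,e^{\theta g-\theta g/w}
=w\,e^{\theta^2gU/w}
\le w\,e^{\theta^2H/(4\lambda y)}.
\end{equation}

\smallskip
\noindent\textit{Step 2: iterate.}
Let
\[
Z_n:=\big(1+\lambda\gamma^nU(\Xi_n)\big)\exp\Big(\lambda\sum_{t<n}\gamma^tg(\Xi_t)\Big).
\]
Condition on $\Xi_0,\dots,\Xi_n$ and apply \eqref{eq:step} at the point $\Xi_n$ with $\theta=\lambda\gamma^n$. This gives $\E Z_{n+1}\le e^{\lambda\gamma^{2n}H/(4y)}\,\E Z_n$. Also $\E Z_0=1+\lambda\E G\le e^{\lambda\E G}$, and $Z_n\to e^{\lambda G}$ uniformly because $g$ and $U$ are bounded. Therefore
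\[
\E e^{\lambda(G-\E G)}\le\exp\Big(\frac{\lambda H}{4y(1-\gamma^2)}\Big).
\]

\smallskip
\noindent\textit{Step 3: Markov's inequality.}
Put $\ell:=\ln(1/\delta)$ and recall that $1/\lambda=H+y$. By Markov's inequality, with probability at least $1-\delta$,
\[
G-\E G\le\frac{H}{4y(1-\gamma^2)}+(H+y)\,\ell.
\]
For $y=\frac12\sqrt{H/((1-\gamma^2)\ell)}$ the right side equals $\sqrt{H\ell/(1-\gamma^2)}+H\ell$. Since $H=4\tau/3$, this is \eqref{eq:sharp}, and together with the cap from Step~0 it implies \eqref{eq:tail}.
\end{proof}

\begin{remark}[Two-sided version]
The same argument applied to $1-f$ bounds the lower tail. Using $\delta/2$ for each tail shows that the deviation term in \eqref{eq:tail} bounds $|S-\mu_S|$ with probability at least $1-\delta$.
\end{remark}

\subsection{A Two-State Example}\label{app:ex}
This example supports two side remarks and is not used in the proof. Take a single state and a single sensor with $h\equiv1$. Let $\mathcal A=\mathbb R$, let the reward equal the action, and let the policy play its observation. Then $L_\pi=L_Q=1$ and $X_t=1-M_t$. Let the mask flip with probability $3/8$ at each step. Its stationary law is uniform, $\tau=1$, and all five assumptions hold.

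\paragraph{The mean bound needs stationarity.}
If $M_0=0$, then $\E X_t=\frac12(1+4^{-t})$. So $\mu_S$ exceeds $\frac1{2(1-\gamma)}$, which is the right side of \eqref{eq:mean}.

\paragraph{The quoted Bernstein inequality fails.}
Start the chain in stationarity and put $Y_t:=2M_t-1$, so that $|Y_t|=1$ and $\E Y_t=0$. Lemma~A.2 of \citet{vogt2026} then asserts that
\[
\mathbb P\Big(\sum_{t<n}Y_t\ge u\Big)\le\exp\Big(-\frac{u^2}{2n+\frac43u}\Big).
\]
Take $u=4\sqrt n$ and let $n\to\infty$. The right side tends to $e^{-8}<4\cdot10^{-4}$. Since $\E Y_0Y_k=4^{-k}$, the central limit theorem for finite ergodic chains shows that $n^{-1/2}\sum_{t<n}Y_t$ converges in law to a centered Gaussian with variance $1+2\sum_{k\ge1}4^{-k}=5/3$. The left side therefore tends to $\mathbb P\big(N(0,1)\ge4\sqrt{3/5}\big)>9\cdot10^{-4}$, a contradiction. This refutes only the quoted form of the inequality, and not the results of \citet{paulin2015}.

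\end{document}
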